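# THE HANDICAP OF TOEPLITZ MATRICES: GROWTH RATES, OPTIMAL WEIGHTS, AND A CIRCULANT CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the growth of the handicap of $n\times n$ Toeplitz $P$-matrices in two classes: band matrices whose principal pivots stay in a compact subset of $(0,\infty)$, and lower triangular matrices with a rational symbol. Each such symbol has a rate $\rho$. The handicap has exact order $\rho^{2n}$ if $\rho>1$, is $O(n^2)$ if $\rho=1$, and is bounded if $\rho<1$. The quadratic order is attained, and a similar law holds for the best choice of weights. In the banded class, growth is exponential exactly when some circulant with the same symbol is not a $P_0$-matrix. In the triangular class, $\rho$ is the joint spectral radius of two companion matrices. When $\rho<1$, a full-Newton method solves strictly feasible weighted linear complementarity problems with a maximum-norm iteration bound that does not involve $n$. We also show that the matrix with diagonals $1,4,6,4,1$ has exponential handicap for all positive weights, and that polynomial growth is undecidable for block Toeplitz matrices.

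**Keywords.** Handicap; Interior-point algorithm; Joint spectral radius; Toeplitz matrix; Weighted linear complementarity problem.

**2020 Mathematics Subject Classification.** 90C33, 90C51, 15B05.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $w\in\mathbb R^n_+$, the *weighted linear complementarity problem* (WLCP) of Potra [17, 18] asks for vectors $x,s$ with

$$-Mx+s=q,\qquad xs=w,\qquad (x,s)\ge0. \tag{1.1}$$

The complexity of interior-point methods (IPMs) for (1.1) is governed by the handicap $\kappa$ of $M$. For $w=0$, Kojima et al. [13] reduce the gap by a constant factor in $O((1+\kappa)\sqrt n)$ iterations. Ma, Végh and Vladu [14] recently improved this to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. To apply such a bound to a family of problems, one must know how $\kappa$ grows with $n$.

Chi, Lesaja and Wang [5] test their corrector-predictor IPM on three structured families: Watson's band matrix, a periodic block diagonal matrix, and the Csizmadia matrix. The reported handicaps are zero, constant and exponential. All three families are Toeplitz or block Toeplitz, which suggests a question:

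*Which growth rates can the handicap of a Toeplitz family have, what property of the symbol decides between them, and how much can the weights change them?*

Väliaho [20] gave an exponential-time procedure for the handicap of a single matrix, and close approximation is NP-hard even for triangular matrices [14]. De Klerk and E.-Nagy [7] proved that the Csizmadia matrix has handicap at least $2^{2n-8}-1/4$, which is its exact value for $n\ge4$ [9]. E.-Nagy and Végh [10] introduced the optimized handicap. They showed that it vanishes for triangular $P$-matrices and can be large for $3\times3$ matrices with large entries. We know of no general result on the growth of either quantity for Toeplitz matrices.

The growth of Toeplitz condition numbers has a developed theory based on the zeros and winding number of the symbol [3, 4]. Section 6.2 shows that the handicap has a different threshold. Our triangular formula is a counterpart of the classical link between absolute stability and matrix products [15]. Rump [19] compared the norm of a circulant with its sign-real spectral radius in the same control-theoretic setting.

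For the two classes of symbols defined in Section 2, we prove a growth trichotomy (Theorem 4.1) and its analogue for optimal weights (Theorem 4.2). We characterize exponential growth by circulants in the banded class (Theorem 4.3) and by a joint spectral radius in the triangular class. Below the threshold, the factor $\sqrt n$ disappears from the iteration bound (Theorem 5.1).

The proofs rest on three ideas. First, the handicap is the norm of a Newton operator, a variant of a formula in [14]. Second, the entries of this operator are controlled by inverses of principal submatrices. Third, and this is the main step, the largest such entry at distance $k$ from the diagonal is multiplicative in $k$ up to constant factors.

Section 2 sets up the problem and Section 3 treats the Newton system. Section 4 proves the growth laws, and Section 5 gives the iteration bound. Section 6 evaluates test families and proves the undecidability result. Section 7 concludes.

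**Conventions.** Products, quotients and roots of vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for the unit vectors and $E$ for the identity matrix. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, or the induced matrix norms. Index intervals consist of integers. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the symbol, and $X\asymp Y$ if also $Y\lesssim X$.

## 2. The Problem

### 2.1. Toeplitz $P$-matrices

A matrix is a $P$-matrix if all its principal minors are positive, and a $P_0$-matrix if they are nonnegative. For a matrix $A$ and a vector $x$, let $\Sigma_+$ be the sum of the positive products $x_i(Ax)_i$, and $-\Sigma_-$ the sum of the negative ones. If $A$ is a $P$-matrix, then $\Sigma_+>0$ for $x\ne0$ [6], and the handicap $\hat\kappa(A)$ is given by

$$h(A)^2:=1+4\hat\kappa(A)=\sup_{x\ne0}\ \max\{1,\ \Sigma_-/\Sigma_+\}. \tag{2.1}$$

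The handicap does not increase when we pass to a principal submatrix or add a nonnegative diagonal matrix. The handicap of a direct sum is the largest handicap of a summand.

A real symbol $f(z)=\sum_k a_kz^k$ defines the matrix $T=(a_{i-j})_{i,j\in\mathbb Z}$. For finite $I\subset\mathbb Z$, let $T_I$ be the principal submatrix on $I$, and put $\Delta(I)=\det T_I$, with $\Delta(\emptyset)=1$. Write $T_n=T_{[1,n]}$. We say that $T$ has *bounded pivots* if all $\Delta(I)$ are positive and, for some $\delta\in(0,1]$,

$$\delta\le\frac{\Delta(I\cup\{i\})}{\Delta(I)}\le\frac1\delta\qquad\text{for all finite } I \text{ and } i\notin I. \tag{2.2}$$

**Assumption.** Unless stated otherwise, $f$ satisfies one of the following conditions.

- **(B)** $a_k=0$ for $|k|>m$, and $T$ has bounded pivots.
- **(T)** $a_k=0$ for $k<0$, $a_0>0$, and $f$ is the Taylor series of a rational function.

Under (T) we normalize $a_0=1$, so that (2.2) holds with $\delta=1$.

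Condition (B) holds for every Laurent polynomial with $\operatorname{Re}f\ge c>0$ on the unit circle. Indeed, the reciprocal of a pivot has the form $x^TT_Ix$ with $T_Ix=e_i$, so it lies between $c/\max|f|^2$ and $1/c$. Condition (B) is also preserved by the substitution $f(z)\mapsto f(rz)$, $r>0$, which is a diagonal similarity. Further examples appear in Section 6.

Let $G^I$ be $T_I^{-1}$, extended by zeros to $\mathbb Z\times\mathbb Z$. For $k\ge0$ define

$$g_k=\max_{I\subseteq[0,k]}|G^I_{k0}|,\qquad \bar g_k=\sup_{I\text{ finite}}|G^I_{k0}|,\qquad \rho_+=\limsup_{k\to\infty}g_k^{1/k}. \tag{2.3}$$

Let $\rho_-$ be the value of $\rho_+$ for the transposed symbol $f(1/z)$, and put

$$\rho=\max\{\rho_+,\rho_-\}.$$

Replacing $f(z)$ by $f(rz)$ turns $(\rho_+,\rho_-)$ into $(r\rho_+,\rho_-/r)$.

Constant symbols are trivial. If $f(z)=\tilde f(z^d)$, then $T$ splits into $d$ interleaved copies of the matrix of $\tilde f$, and $\rho_\pm=\tilde\rho_\pm^{1/d}$. Our theorems for $f$ then follow from those for $\tilde f$. In the lemmas and proofs we therefore assume $\gcd\{k:a_k\ne0\}=1$.

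### 2.2. The central path and the weights

A strictly feasible point $(x^0,s^0)$ determines the targets

$$w(t)=(1-t)w+tx^0s^0,\qquad 0<t\le1.$$

Put $W=\operatorname{diag}(w(t))$. The scaled Newton systems of [5] have the matrix $F(W^{-1}M)F$, where $F=\operatorname{diag}(\sqrt{w(t)x/s})$. By (2.1), its handicap is $\hat\kappa(W^{-1}M)$. The best value that positive weights can give is

$$\hat\kappa^*(M)=\inf_W\hat\kappa(W^{-1}M),$$

the infimum being over positive diagonal matrices. This is the optimized handicap of [10].

## 3. The Scaled Newton System

Let $M$ be a $P$-matrix. For a positive diagonal matrix $D=\operatorname{diag}(d)$, put

$$R(D)=D^{1/2}(M+D)^{-1}D^{1/2}.$$

At a point $(x,s)>0$, consider the Newton system

$$-M\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{3.1}$$

With $D=\operatorname{diag}(s/x)$, its solution satisfies

$$D^{1/2}\Delta x=R(D)\frac r{\sqrt{xs}},\qquad D^{-1/2}\Delta s=(E-R(D))\frac r{\sqrt{xs}}. \tag{3.2}$$

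Theorem 1.1 of [14] expresses $\sup_D\|R(D)\|$ through the handicap. We use the following variant.

**Lemma 3.1.** *For every $P$-matrix $M$ and positive diagonal matrix $W$,*

$$h(W^{-1}M)=\sup_D\|W^{-1/2}(2R(D)-E)W^{1/2}\|.$$

*Proof.* First let $W=E$. For $x\ne0$ put $u=D^{1/2}x$ and $v=D^{-1/2}Mx$. Then $u+v$ ranges over all nonzero vectors, $u-v=(2R(D)-E)(u+v)$, and

$$\frac{\|u-v\|^2}{\|u+v\|^2}=1+\frac{4(\Sigma_--\Sigma_+)}{\|u+v\|^2}.$$

For fixed $x$, optimizing each $d_i$ separately gives $\inf_D\|u+v\|^2=4\Sigma_+$ and $\sup_D\|u+v\|=\infty$. So the supremum of the ratio over $D$ is $\max\{1,\Sigma_-/\Sigma_+\}$, and (2.1) applies.

For general $W$, the operator associated with $W^{-1}M$ and $D$ is $W^{-1/2}R(WD)W^{1/2}$. □

The next proof uses a determinantal average of the kind known from weighted least squares [1].

**Lemma 3.2.** *Let $M$ be any $P$-matrix whose principal minors satisfy (2.2). Define $G^I$ from $M$ as above, and put $\gamma_{ij}=\max_I|G^I_{ij}|$. Then $0\le R(D)_{ii}\le1$ and, for $i\ne j$,*

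$$\frac\delta4\,\gamma_{ij}\le\sup_D|R(D)_{ij}|\le\frac1{4\delta}\,\gamma_{ij}.$$

*Proof.* We have $\det(M+D)=\sum_I\Delta(I)\prod_{k\notin I}d_k$. Differentiating with respect to the entries of $M$ gives

$$(M+D)^{-1}=\sum_I\pi_IG^I,\qquad \pi_I=\frac{\Delta(I)\prod_{k\notin I}d_k}{\det(M+D)},\qquad \sum_I\pi_I=1.$$

In particular, $R(D)_{ii}=\sum_{I\not\ni i}\pi_I\in[0,1]$.

For $i\in I$, (2.2) gives $\delta d_i\le\pi_{I\setminus\{i\}}/\pi_I\le d_i/\delta$. Group the sets into quadruples that agree outside $\{i,j\}$. In each quadruple only the set containing both indices contributes to $R(D)_{ij}$. Its share of the weight of the quadruple lies between

$$\frac1{(1+d_i/\delta)(1+d_j/\delta)}\qquad\text{and}\qquad\frac1{(1+\delta d_i)(1+\delta d_j)}.$$

Since $\sqrt{d_i}/(1+\delta d_i)\le1/(2\sqrt\delta)$, the upper bound follows.

For the lower bound, take $I\ni i,j$ attaining $\gamma_{ij}$ and set $d_i=d_j=\delta$. Let $d_k\to0$ on the rest of $I$, and $d_k\to\infty$ outside $I$. The weights concentrate on the quadruple of $I$, and the share of $I$ is at least $1/4$. □

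## 4. Analysis of the Handicap

We use two elementary facts. First, by (2.2), changing a bounded number of elements of $I$ changes $\Delta(I)$ by a bounded factor. Under (B) this gives

$$\Delta(I\cup I')\asymp\Delta(I)\Delta(I')\qquad\text{if }\max I<\min I', \tag{4.1}$$

because deleting at most $m$ elements of $I'$ makes the matrix a direct sum.

Second, call $j=v_0,\dots,v_l=i$ a *path* from $j$ to $i$ if all entries $T_{v_{t+1}v_t}$ are nonzero. Then

$$\text{a set containing a path from } j\text{ to } i\text{ has a subset }K\text{ with }G^K_{ij}\ne0. \tag{4.2}$$

Indeed, let $K$ consist of the vertices of a shortest such path. In path order $T_K$ is a Hessenberg matrix, and the relevant cofactor is, up to sign, the product of the entries along the path.

The first lemma says that a large entry forces the opposite entry to be small, even after a bounded change of the index set.

**Lemma 4.1.** *For every $\ell$ there is a constant $C_\ell$ such that $|G^I_{ij}\,G^{I'}_{ji}|\le C_\ell$ for all $i,j$, whenever $I$ and $I'$ differ in at most $\ell$ elements.*

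*Proof.* The case $i=j$ follows from (2.2). So assume that $i\ne j$ and that both lie in $I\cap I'$. Put $L=I\triangle I'$ and $O=(I\cap I')\setminus\{i,j\}$. Add $1/t_k$ to the $k$th diagonal entry of $T_{I\cup I'}$ for each $k\in L$.

For the resulting matrix, consider the determinant, the four cofactors with indices in $\{i,j\}$, and the principal minor with $i$ and $j$ deleted. Multiply each by $\prod_{k\in L}t_k/\Delta(O)$, and call the results $F$, $F_{ii},F_{ij},F_{ji},F_{jj}$ and $F_0$. These are polynomials of degree at most one in each $t_k$. The coefficient of $\prod_{k\in K}t_k$ is the corresponding determinant, cofactor or minor of $T_{O\cup K\cup\{i,j\}}$, divided by $\Delta(O)$.

Write $[U]$ for the largest absolute value of a coefficient of a polynomial $U$. By (2.2), each of $[F],[F_0],[F_{ii}],[F_{jj}]$ is at most $\delta^{-\ell-2}$. Jacobi's identity

$$F_{ij}F_{ji}=F_{ii}F_{jj}-FF_0$$

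therefore bounds $[F_{ij}F_{ji}]$ in terms of $\ell$ and $\delta$.

Our polynomials lie in a space of dimension at most $2^\ell$, and products of nonzero polynomials are nonzero. By compactness, $[U][V]\le c_\ell[UV]$ on this space. Hence $[F_{ij}][F_{ji}]$ is bounded. Finally, the coefficients for $K=I\setminus I'$ and $K=I'\setminus I$ give

$$[F_{ji}]\ge\delta^{\ell+2}|G^I_{ij}|,\qquad [F_{ij}]\ge\delta^{\ell+2}|G^{I'}_{ji}|.\qquad □$$

**Lemma 4.2.** *Under (B), for each $\ell$ the entries $G^I_{ij}$ with $|i-j|\le\ell$ are bounded uniformly in $I,i,j$.*

*Proof.* If $T$ is triangular, $G^I_{ij}$ depends only on the part of $I$ between $i$ and $j$. Up to translation there are finitely many cases.

Otherwise $\{k:a_k\ne0\}$ has elements of both signs and greatest common divisor one, so it generates $\mathbb Z$ as a semigroup. By (4.2) there is a set $K$ with $G^K_{ji}\ne0$. Fix one, up to translation, for each value of $j-i$.

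Let $I'$ consist of $K$ and the elements of $I$ at distance greater than $m$ from $K$. Then $T_K$ is a direct summand of $T_{I'}$, so $G^{I'}_{ji}=G^K_{ji}$. Since $|I\triangle I'|\le(2m+1)|K|$, Lemma 4.1 applies. □

If $a_k=0$ for all $k>0$, then $\bar g_k=0$ for $k>0$ and $\rho_+=0$. We exclude this case in the next three lemmas. Under (B), let $p\ge1$ be the largest index with $a_p\ne0$. Under (T), put $p=0$.

**Lemma 4.3.** *We have $g_{k+p+l}\gtrsim g_kg_l$ for all $k,l\ge0$. For any lower triangular $T$ with unit diagonal, $g_{k+l}\ge g_kg_l/2$. Moreover $\rho_+>0$, and $g_k\lesssim\rho_+^k$ if $\rho_+$ is finite.*

*Proof.* Put $N=k+p+l$. Take $I\subseteq[0,k]$ and $I'\subseteq[k+p,N]$, each containing the endpoints of its interval, and put $J=I\cup I'$.

Assume (B). Delete row $0$ and column $N$ from $T_J$. Partition the remaining rows as $I\setminus\{0\}$, $\{k+p\}$, $I'\setminus\{k+p\}$, and the columns as $I\setminus\{k\}$, $\{k\}$, $I'\setminus\{N\}$. By the choice of $p$, the matrix is block upper triangular. Hence, by (4.1),

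$$|G^J_{N0}|=|a_p|\,\frac{\Delta(I)\Delta(I')}{\Delta(J)}\,|G^I_{k0}|\,|G^{I'}_{N,k+p}|\asymp|G^I_{k0}|\,|G^{I'}_{N,k+p}|. \tag{4.3}$$

In the triangular case we may assume $k,l\ge1$. The formula for the inverse of a principal submatrix gives

$$G^J_{N0}-G^{J\setminus\{k\}}_{N0}=\frac{G^J_{Nk}G^J_{k0}}{G^J_{kk}}=G^{I'}_{Nk}G^I_{k0}.$$

One of the two terms on the left has at least half the absolute value of the right side.

In both cases $cg_{k+p+l}\ge(cg_k)(cg_l)$ for some $c>0$. Iterating gives $cg_{r(k+p)-p}\ge(cg_k)^r$, so $\rho_+^{k+p}\ge cg_k$ for $k\ge1$. Since $g_k>0$ whenever $a_k\neq0$, the last assertions follow. □

We also need a lower bound with bounded gaps:

$$\begin{gathered}\text{there are }c>0\text{ and }\ell_0\text{ such that any }\ell_0\text{ consecutive}\\ \text{positive integers include an }l\text{ with }g_l\ge c\rho_+^l.\end{gathered} \tag{4.4}$$

**Lemma 4.4.** *Under (B), $\rho_+$ is finite, $\bar g_k\lesssim\rho_+^k$, and (4.4) holds.*

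*Proof.* Finiteness follows from Hadamard's inequality for the cofactors and from $\Delta(I)\ge\delta^{|I|}$.

Let $j\le k<i$ and $J=I\cap(k,\infty)$. The rows indexed by $J$ in the equation defining column $j$ of $G^I$ give

$$G^I_{ij}=-\sum_{k-p<\beta\le k}\ \Big(\sum_{k<\alpha\le k+p}G^J_{i\alpha}a_{\alpha-\beta}\Big)G^I_{\beta j}. \tag{4.5}$$

The same identity for the set $J\cup\{\beta\}$ shows that the inner sum equals $-G^{J\cup\{\beta\}}_{i\beta}/G^{J\cup\{\beta\}}_{\beta\beta}$. Taking $k=j$ and using (2.2) and Lemma 4.2, we obtain

$$|G^I_{ij}|\lesssim\max_{j-p<\beta\le j}|G^{J\cup\{\beta\}}_{i\beta}|.$$

On the right, the column index is the least element of the index set. The Toeplitz symmetry $G^I_{ij}=G^{-I}_{-j,-i}$ lets us trim the other end in the same way. Therefore

$$\bar g_k\lesssim\max_{k\le l\le k+2p}g_l\lesssim\rho_+^k\qquad(k\ge1). \tag{4.6}$$

Put $u_k=\bar g_k/\rho_+^k$, and fix $k\ge p$. For all $i>k+p$, (4.5) with $j=0$ gives

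$$u_i\le C\Big(\max_{k-p<\beta\le k}u_\beta\Big)\max_{k<\alpha\le k+p}u_{i-\alpha},$$

where $C$ is independent of $i$ and $k$. If the first maximum were less than $1/C$, then $u_i$ would decay exponentially, contrary to (2.3). So it is at least $1/C$ for every $k\ge p$. Together with (4.6), this proves (4.4) with $\ell_0=3p$. □

Under (T), write $f=\phi/\psi$ with coprime polynomials satisfying $\phi(0)=\psi(0)=1$. Let $\nu$ be the larger degree. Let $A_0$ and $A_1$ be the $\nu\times\nu$ companion matrices with ones on the subdiagonal and first rows $-(\psi_1,\dots,\psi_\nu)$ and $-(\phi_1,\dots,\phi_\nu)$. If $\mu_k$ is the largest norm of a product of $k$ factors from $\{A_0,A_1\}$, their *joint spectral radius* [12] is

$$\operatorname{jsr}(A_0,A_1)=\lim_k\mu_k^{1/k}=\inf_k\mu_k^{1/k}.$$

**Lemma 4.5.** *Under (T), $\rho_+=\operatorname{jsr}(A_0,A_1)$, $\bar g_k=g_k\lesssim\rho_+^k$, and (4.4) holds.*

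*Proof.* Triangularity gives $\bar g_k=g_k$. Put $b=e_1$ and $c=(\phi_k-\psi_k)_{k=1}^\nu$. Then $A_1=A_0-bc^T$, and expanding $(\phi-\psi)/\psi$ gives $a_k=c^TA_0^{k-1}b$ for $k\ge1$.

Let $0\in I\subseteq[0,k]$, let $x$ be column $0$ of $G^I$, and put $\xi_i=\sum_{0\le j<i}A_0^{i-1-j}b\,x_j$. Then $\xi_1=b$. For $i\ge1$ we have $x_i=-c^T\xi_i$ if $i\in I$, and $x_i=0$ otherwise. Accordingly $\xi_{i+1}$ equals $A_1\xi_i$ or $A_0\xi_i$. Thus

$$g_k=\max_{\omega\in\{0,1\}^{k-1}}|c^TA_{\omega_{k-1}}\cdots A_{\omega_1}b|\lesssim\mu_{k-1}.$$

The vectors $A_0^jb$, $0\le j<\nu$, span $\mathbb R^\nu$. So do the vectors $(A_0^T)^ic$, $0\le i<\nu$. Otherwise $c^T$ would annihilate a complex eigenvector of $A_0$, and $A_0,A_1$ would share an eigenvalue. A common nonzero eigenvalue contradicts coprimality, and a common zero eigenvalue contradicts the choice of $\nu$.

It follows that $\|B\|\lesssim\max_{0\le i,j<\nu}|c^TA_0^iBA_0^jb|$ for every matrix $B$. Consequently

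$$\operatorname{jsr}(A_0,A_1)^k\le\mu_k\lesssim\max_{k<l<k+2\nu}g_l.$$

The two estimates identify $\rho_+$ and prove (4.4). Lemma 4.3 gives the upper bound. □

**Corollary 4.1.** *Let $M=T_n$. For all $D$ and $i>j$,*

$$|R(D)_{ij}|\lesssim\rho_+^{i-j},\qquad |R(D)_{ji}|\lesssim\rho_-^{i-j}.$$

*Under our normalization of the greatest common divisor, all large $n$ satisfy*

$$\sup_D|R(D)_{n1}|\gtrsim\rho_+^n,\qquad \sup_D|R(D)_{1n}|\gtrsim\rho_-^n.$$

*Proof.* A vanishing rate needs no argument. Since (B) is invariant under transposition, it suffices to treat $\rho_+>0$. The upper bound follows from Lemmas 3.2, 4.4 and 4.5.

Choose $k_0>0$ with $a_{k_0}\ne0$. For each residue modulo $k_0$, fix a path whose displacement has that residue. Adding steps of length $k_0$ before and after it gives a path from $0$ to $l$ inside $[0,l]$, for every large $l$. By (4.2), there is $l_1$ such that $g_l>0$ for all $l\ge l_1$.

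For large $k$, (4.4) provides $l$ with $g_l\gtrsim\rho_+^l$ and $l_1\le k-p-l<l_1+\ell_0$. Lemma 4.3 then gives $g_k\gtrsim g_l\,g_{k-p-l}\gtrsim\rho_+^k$. Apply Lemma 3.2 with $k=n-1$. □

We can now prove the growth laws.

**Theorem 4.1.** *Let $f$ satisfy (B) or (T). Then*

$$1+4\hat\kappa(T_n)=\begin{cases}\Theta(\rho^{2n}),&\rho>1,\\ O(n^2),&\rho=1,\\ O(1),&\rho<1.\end{cases}$$

*Under (T), for nonconstant $f$, we have $\rho=\operatorname{jsr}(A_0,A_1)$.*

*Proof.* The norm of a matrix is at most the sum, over its diagonals, of their largest absolute entries. Lemmas 3.1 and 3.2 and Corollary 4.1 give, for large $n$,

$$\rho^n\lesssim h(T_n)\lesssim1+\sum_{k=1}^{n-1}\rho^k.$$

The last assertion follows from Lemma 4.5, since $\rho_-=0$ under (T). □

**Theorem 4.2.** *Let $f$ satisfy (B) or (T). Then*

$$1+4\hat\kappa^*(T_n)=\begin{cases}\Theta((\rho_+\rho_-)^n),&\rho_+\rho_->1,\\ O(n^2),&\rho_+\rho_-=1,\\ O(1),&\rho_+\rho_-<1.\end{cases}$$

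*The upper bounds are achieved by geometric weights $w_i=r^{2i}$, with $r$ independent of $n$.*

*Proof.* For any positive weights and large $n$, the corner entries in Lemma 3.1 give

$$h(W^{-1}T_n)\gtrsim\rho_+^n\sqrt{w_1/w_n},\qquad h(W^{-1}T_n)\gtrsim\rho_-^n\sqrt{w_n/w_1}.$$

Their product is the lower bound. For $w_i=r^{2i}$ we have

$$h(W^{-1}T_n)\lesssim1+\sum_{k=1}^{n-1}\big[(\rho_+/r)^k+(r\rho_-)^k\big].$$

If $\rho_+\rho_-\ge1$, take $r=\sqrt{\rho_+/\rho_-}$. Otherwise take $r>\rho_+$ with $r\rho_-<1$. □

For a banded symbol, let $C_N$ be the $N\times N$ circulant with entries $\sum_la_{i-j+lN}$. It represents $T$ on $N$-periodic sequences. Exponential growth can be recognized from these matrices alone.

**Theorem 4.3.** *Under (B), the following statements are equivalent.*

*(i) $\rho>1$, that is, $\hat\kappa(T_n)$ grows exponentially.*

*(ii) Some nonzero periodic sequence $x$ satisfies $x_i(Tx)_i<0$ whenever $x_i\ne0$.*

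*(iii) Some circulant $C_N$ is not a $P_0$-matrix.*

*Proof.* The equivalence of (ii) and (iii) is the sign-reversal characterization of $P_0$-matrices [6].

Assume (ii), and put $y_i=\exp(-\eta|i|)\,x_i$. Uniformly in $i$,

$$y_i(Ty)_i=\exp(-2\eta|i|)\,x_i\big[(Tx)_i+O(\eta)\big].$$

By periodicity, for a small fixed $\eta>0$ these products are negative on the support of $x$. Truncate $y$ to $[-n,n]$. Inside this interval, only products within distance $m$ of the ends change. Hence $\Sigma_+=O(\exp(-2\eta n))$, while $\Sigma_-$ stays bounded away from zero. By (2.1) and Theorem 4.1, (i) holds.

Assume (i). After reflecting the indices if necessary, $\rho_+>1$. Choose $k$ with $g_k$ large, and let $I_0\subseteq[0,k]$ attain $g_k$. Put

$$L=\{-mp,\dots,-2p,-p\},\qquad U=\{k+p,k+2p,\dots,k+mp\},\qquad I=L\cup I_0\cup U.$$

Write $G=G^I$, $\sigma=\min I$, $\sigma'=\max I$ and $N=\sigma'-\sigma+p$.

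Let $\beta\in L$ and $\alpha\in U$. Attaching single indices to $I_0$ by (4.3), at most $2m$ times, gives $|G^{I\cap[\beta,\alpha]}_{\alpha\beta}|\asymp g_k$. With Lemma 4.1, this yields

$$|G_{\sigma'\sigma}|\asymp g_k,\qquad \|G_{LU}\|\lesssim1/g_k. \tag{4.7}$$

For $\zeta=\pm1$, consider sequences supported on $I+N\mathbb Z$ with $x_{i+N}=\zeta x_i$. The map $x_I\mapsto(Tx)_I$ has the matrix

$$S_\zeta=T_I+\zeta B+\zeta a_p\,e_\sigma e_{\sigma'}^T,\qquad B_{ij}=a_{i-j-N}.$$

If $B_{ij}\ne0$, then $(\sigma'-i)+(j-\sigma)\le m-p$. Thus $B$ is supported on $U\times L$.

By (4.7), $Z=E+\zeta G_{LU}B_{UL}$ is close to the identity. Hence $\det(T_I+\zeta B)=\Delta(I)\det Z>0$. The Woodbury formula and Lemma 4.2 give

$$\big[(T_I+\zeta B)^{-1}\big]_{\sigma'\sigma}=G_{\sigma'\sigma}-\zeta G_{\sigma'U}B_{UL}Z^{-1}G_{L\sigma}=G_{\sigma'\sigma}+O(1).$$

Therefore

$$\det S_\zeta=\det(T_I+\zeta B)\,\big(\zeta a_pG_{\sigma'\sigma}+O(1)\big).$$

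By (4.7), this is negative for one choice of $\zeta$. For that choice $S_\zeta$ has a real eigenvalue $-\lambda<0$. A real eigenvector extends to a $2N$-periodic sequence with $x_i(Tx)_i=-\lambda x_i^2$ for all $i$. This proves (ii). □

For triangular matrices, the gap between quadratic and exponential growth has an explicit form that needs no rationality.

**Proposition 4.1.** *Let $T$ be any lower triangular Toeplitz matrix with positive diagonal. If $1+4\hat\kappa(T_n)>n^2$ for a single $n$, then $\hat\kappa(T_n)$ grows at least exponentially.*

*Proof.* Normalize $a_0=1$. If $g_k\le2$ for all $k$, then Lemma 3.2 bounds every entry of $2R(D)-E$ by one in absolute value, so $h(T_n)\le n$. Otherwise $g_k>2$ for some $k\ge1$. Lemmas 3.1, 3.2 and 4.3 then give $h(T_{rk+1})\ge g_{rk}/2\ge(g_k/2)^r$ for all $r\ge1$. □

## 5. A Dimension-Free Iteration Bound

Suppose $\rho<1$. By Lemma 3.2 and Corollary 4.1, the number

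$$\Lambda=1+\sup_{n,D}\|R(D)\|_\infty\qquad(M=T_n)$$

is finite. Decay of inverses is classical for well-conditioned band matrices [8]. Here it holds uniformly over all interior-point scalings and without monotonicity. It allows the standard full-Newton argument to run in the maximum norm.

**Algorithm 1.**

> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible point $(x^0,s^0)$.
>
> Set $(x,s):=(x^0,s^0)$ and $t:=1$.
>
> **While** $\|xs-w\|_\infty>\varepsilon$:
> 1. set $t:=(1-\theta)t$;
> 2. solve (3.1) with $r=w(t)-xs$;
> 3. set $(x,s):=(x+\Delta x,\ s+\Delta s)$.

**Theorem 5.1.** *Let $f$ satisfy (B) or (T) with $\rho<1$. Consider (1.1) with $M=T_n$, any $w\ge0$, and a strictly feasible point $(x^0,s^0)$. Put*

$$\mu=\min_ix_i^0s_i^0,\qquad \chi=1+\frac{\|x^0s^0-w\|_\infty}\mu,\qquad \theta=\frac1{16\Lambda^2\chi}.$$

*For $0<\varepsilon<\chi\mu$, Algorithm 1 keeps strict feasibility and stops after at most $\lceil16\Lambda^2\chi\log(\chi\mu/\varepsilon)\rceil$ iterations.*

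*Proof.* Put $\tau=1/(16\Lambda^2)$. We show by induction that the iterates are strictly feasible and satisfy $\|xs-w(t)\|_\infty\le\tau\mu t$. This holds at the start.

Suppose it holds at $t$, and put $t_+=(1-\theta)t$. Since $w(t)\ge\mu te$, all entries of $xs$ and $w(t_+)$ are at least $\mu t/2$. Also $r=w(t_+)-xs$ satisfies $\|r\|_\infty\le2\tau\mu t$. By (3.2),

$$\|\Delta x\Delta s\|_\infty\le\Lambda^2\frac{(2\tau\mu t)^2}{\mu t/2}=\frac{\tau\mu t}2\le\tau\mu t_+.$$

For $0\le\alpha\le1$ it follows that

$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha w(t_+)+\alpha^2\Delta x\Delta s>0.$$

By continuity the new point is strictly feasible, and its residual is $\Delta x\Delta s$. This completes the induction. After $k$ iterations, $\|xs-w\|_\infty\le\chi\mu(1-\theta)^k$, which gives the bound. □

The theorem covers every banded symbol with $\operatorname{Re}f>0$ on the unit circle. Indeed, $f(rz)$ then has handicap zero for all $r$ near $1$, so Theorem 4.1 forces $\rho<1$.

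Moreover, the property "(B) holds and $\rho<1$" survives small changes of finitely many coefficients. To see this, fix $r>1$ with $r\rho<1$. The matrices $G^I$ are uniformly bounded in the submultiplicative norm $\max_i\sum_jr^{|i-j|}|X_{ij}|$. A Neumann series shows that they change uniformly little in this norm. This preserves their decay and the bounds on their diagonal entries, which are the reciprocal pivots.

## 6. Results for Test Matrices

### 6.1. The Csizmadia and Watson matrices

The Csizmadia matrix has the symbol $(1-2z)/(1-z)$. Its companion matrices are the scalars $1$ and $2$, so $\rho=2$. Theorem 4.1 recovers the known order $4^n$.

Watson's matrix has the symbol $2(z-1+z^{-1})^2$, which is nonnegative on the unit circle, so its handicap is zero. After adding any positive multiple of the identity, it is covered by Theorem 5.1.

### 6.2. Second differences

Let $f=(1-z)^2$. In column $0$ of $G^I$, the entries along a run of $j$ consecutive indices of $I$ are $v,2v,\dots,jv$. After one missing index, the next run starts with $-jv$. Two consecutive missing indices make all later entries zero. Hence $g_k$ is the largest product $\prod_r j_r$ with $\sum_r(j_r+1)=k+2$, and

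$$\rho=\max_{j\ge1}j^{1/(j+1)}=4^{1/5},\qquad \hat\kappa(T_n)=\Theta(16^{n/5}).$$

For $f=(1-\lambda z)^2$ with $\lambda>0$, we get $\rho=4^{1/5}\lambda$. This family has three different thresholds.

| Property of the family $T_n$ | Holds below, fails above |
|---|---|
| All matrices are positive semidefinite | $\lambda=2^{-1/2}\approx0.707$ |
| The handicap is bounded | $\lambda=4^{-1/5}\approx0.758$ |
| The condition number is bounded | $\lambda=1$ |

The first row expresses $\operatorname{Re}f\ge0$ on the unit circle, and the last follows from the coefficients of $1/f$. Thus uniformly well-conditioned Toeplitz matrices can have exponential handicap. In the other direction, $(1-\frac34z)^2+\eta z^{-1}$ with small $\eta\ne0$ is neither monotone nor triangular, yet Theorem 5.1 applies to it.

### 6.3. Quadratic growth

**Proposition 6.1.** *For $f=1+z+z^2$, we have $\rho=1$ and $\hat\kappa(T_n)=\Theta(n^2)$.*

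*Proof.* Along a run of indices, the entries of column $0$ of $G^I$ are $v,-v,0,v,-v,0,\dots$. After a gap, the next run starts with zero or with the negative of the last entry. Hence $g_k\le1$ and $\rho\le1$.

For $n=10K$, form $x$ by concatenating the blocks

$$(-1)^k\,(k,\,-k,\,-1,\,k+1,\,0),\qquad k=0,\dots,K-1,$$

followed by the blocks

$$(-1)^k\,(K,\,-K/2,\,-K/2,\,K,\,0),\qquad k=K,\dots,2K-1.$$

The products $x_i(x_i+x_{i-1}+x_{i-2})$ are $(0,0,1,0,0)$ on each block of the first kind and $(0,-K^2/4,0,0,0)$ on each block of the second kind. So $1+4\hat\kappa(T_n)\ge K^2/4$. Theorem 4.1 completes the proof. □

### 6.4. A family that no weights can repair

Suitable weights make the Csizmadia matrix monotone [10]. The next family has no such remedy.

**Proposition 6.2.** *For $f=z^{-1}+4+6z+4z^2+z^3$, every $T_n$ is a $P$-matrix and $1+4\hat\kappa^*(T_n)\gtrsim(3/2)^{n/3}$.*

*Proof.* Since $f=z^{-1}(1+z)^4$, the matrix $T_n$ is a submatrix of a product of nonnegative bidiagonal matrices. It is therefore totally nonnegative, and Fischer's inequality gives $\Delta(I\cup\{i\})\le4\Delta(I)$ [11].

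Expanding the Hessenberg determinants gives

$$\sum_{n\ge0}\det(T_n+\eta E)\,y^n=\frac1{(1-y)^4-\eta y}. \tag{6.1}$$

In particular $\det T_n=\binom{n+3}3>0$, so $T_n$ is a $P$-matrix by Fischer's inequality. For $\eta>0$, expansion in principal minors shows that the pivots of $T+\eta E$ lie in $[\eta,4+\eta]$. Thus $f+\eta$ satisfies (B). We estimate its two rates.

The $(1,n)$ entry of $(T_n+\eta E)^{-1}$ has absolute value $1/\det(T_n+\eta E)$. Hence $\rho_-$ is at least the radius of convergence of (6.1), which tends to $1$ as $\eta\to0$.

On the indices congruent to $0$ or $1$ modulo $3$, the matrix is block lower bidiagonal, with diagonal and subdiagonal blocks

$$B_0=\begin{pmatrix}4+\eta&1\\6&4+\eta\end{pmatrix},\qquad B_1=\begin{pmatrix}1&4\\0&1\end{pmatrix}.$$

The blocks of the inverse are $(-B_0^{-1}B_1)^jB_0^{-1}$. By Lemma 4.4, $\rho_+^3$ is at least the spectral radius of $-B_0^{-1}B_1$. At $\eta=0$ this matrix has characteristic polynomial $\lambda^2-\frac85\lambda+\frac1{10}$, whose larger root exceeds $3/2$.

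Thus $\rho_+\rho_->(3/2)^{1/3}$ for a small fixed $\eta>0$. Apply Theorem 4.2 and the inequality $\hat\kappa^*(T_n)\ge\hat\kappa^*(T_n+\eta E)$. □

### 6.5. Block Toeplitz matrices

A periodic block diagonal family with sufficient blocks has bounded handicap. One additional block diagonal is enough to make the growth undecidable.

**Theorem 6.1.** *Let $B_0$ and $B_1$ be rational square matrices of the same order, with $B_0$ unit lower triangular. Let $M_n$ be the block lower bidiagonal matrix with $n$ diagonal blocks $B_0$ and subdiagonal blocks $B_1$. No algorithm decides from $B_0,B_1$ whether $\hat\kappa(M_n)$ is polynomially bounded in $n$.*

*Proof.* We use the undecidability of the emptiness problem for probabilistic automata [16]; see also [2]. Its input consists of rational column-stochastic matrices $P_1,\dots,P_r$ of order $d$, a rational probability vector $u$, a $0$-$1$ vector $a$, and a rational $\lambda\in[0,1]$. With $c=a-\lambda e$, the question is whether $c^TP_\omega u>0$ for some word $\omega$, where $P_\omega$ is the corresponding product.

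Following the idea of Blondel and Tsitsiklis [2], we add a rank-one reset. For rational $\eta\in(0,1]$ put

$$\tilde A_0=\begin{pmatrix}1\\\eta u\end{pmatrix}\begin{pmatrix}1&\eta c^T\end{pmatrix},\qquad \tilde A_j=\begin{pmatrix}1&0\\0&\eta P_j\end{pmatrix}\quad(1\le j\le r).$$

For a word $\omega$ in the letters $1,\dots,r$,

$$\tilde A_0\tilde A_\omega\tilde A_0=(1+\eta^{|\omega|+2}c^TP_\omega u)\,\tilde A_0.$$

If the answer is no, these scalar factors lie in $[0,1]$, so all products of the $\tilde A_j$ are bounded. If it is yes, some product has an eigenvalue greater than one.

As $\eta\to0$, all the $\tilde A_j$ tend to $e_1e_1^T$, which is rationally similar to $ee^T/(d+1)$. We can therefore compute $\eta$ and a common similarity that turns them into matrices $A_0,\dots,A_r$ with all entries in $[\gamma,2\gamma]$, where $\gamma=2/(3(d+1))$.

Each block of $M_n$ has groups of variables $y^0,\dots,y^r,z^0,\dots,z^r\in\mathbb R^{d+1}$, in this order. Its *output* is $\sum_jz^j$. Its *input* $\xi$ is the output of the preceding block, or zero for the first block. Its rows are the linear forms

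$$\sum_{l\le j}y^l-\xi,\qquad \sum_{l\le j}z^l-A_jy^j\qquad(0\le j\le r).$$

This defines $B_0$ and $B_1$, and all principal minors of $M_n$ equal one.

Consider a column of $G^I$ and a block that comes after the column index. In this block the variables outside $I$ vanish, and so do the rows indexed by $I$. Hence each coordinate of $\xi$ is copied into at most one $y^j$, and the other entries of the $y^j$ are zero. Each output coordinate is either zero or the corresponding coordinate of some $A_jy^j$. The output is thus $\Phi\xi$, where $\Phi\ge0$ belongs to a finite set of matrices. Keeping only the groups $y^j$ and $z^j$ gives $\Phi=A_j$.

Let $\xi\ge0$, and choose $j$ maximizing $e^Ty^j$. Then $A_jy^j\le A_j\xi$. For $l\ne j$ we have $e^Ty^l\le e^T\xi/2$, so

$$A_ly^l\le\gamma(e^T\xi)\,e\le A_j\xi.$$

Therefore $0\le\Phi\xi\le A_j\xi$.

If the answer is no, induction starting from $\xi=e$ shows that all products of the matrices $\Phi$ are bounded. The block containing the column index has only finitely many possible values. So all entries of all $G^I$ are bounded, and Lemmas 3.1 and 3.2 give $\hat\kappa(M_n)=O(n^2)$.

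If the answer is yes, keep a single $z$-variable in the first block and use it as the column index. In the later blocks, repeat a product of the $A_j$ with spectral radius greater than one. This product is positive, so the outputs grow exponentially by Perron's theorem. The same lemmas show that $\hat\kappa(M_n)$ grows exponentially. □

## 7. Conclusions

For banded Toeplitz matrices with bounded pivots, and for triangular Toeplitz $P$-matrices with a rational symbol, two rates $\rho_+$ and $\rho_-$ govern the handicap.

(i) Their maximum separates bounded, at most quadratic, and exponential growth, and gives the exact order in the last case.

(ii) Their product plays the same role for optimal weights.

(iii) Exponential growth is detected by circulants in the banded class and by a joint spectral radius in the triangular class.

(iv) If both rates are below one, full-Newton steps admit a dimension-free iteration bound in the maximum norm.

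Our lower bounds concern the handicap, and hence the iteration estimates based on it. They are not lower bounds on the time needed to solve a WLCP.

The following questions remain open.

(i) Which orders between bounded and quadratic occur when $\rho=1$?

(ii) Does Theorem 4.3 have an analogue for all banded Toeplitz $P$-matrices, without (2.2)?

(iii) Is the condition $\rho\le1$ decidable for scalar symbols with rational coefficients?

## References

[1] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990), 165–170.

[2] V.D. Blondel, J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000), 135–140.

[3] M. Bogoya, A. Böttcher, M. Ferrari, S.M. Grudsky, S. Serra-Capizzano, Condition numbers of block Toeplitz matrices and stability of space-time IgA approximations for the wave and Schrödinger equations, arXiv:2608.24151, 2026.

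[4] A. Böttcher, S.M. Grudsky, Spectral Properties of Banded Toeplitz Matrices, SIAM, Philadelphia, 2005.

[5] X. Chi, G. Lesaja, G. Wang, A corrector-predictor feasible interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problem based on the algebraic equivalent transformation, J. Appl. Numer. Optim. 8 (2026), 79–106.

[6] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[7] E. de Klerk, M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, Math. Program. 129 (2011), 383–402.

[8] S. Demko, W.F. Moss, P.W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984), 491–499.

[9] M. E.-Nagy, T. Illés, J. Povh, A. Varga, J. Žerovnik, Sufficient matrices: properties, generating and testing, J. Optim. Theory Appl. 202 (2024), 204–236.

[10] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

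[11] S.M. Fallat, C.R. Johnson, Totally Nonnegative Matrices, Princeton University Press, Princeton, 2011.

[12] R. Jungers, The Joint Spectral Radius: Theory and Applications, Springer, Berlin, 2009.

[13] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[14] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[15] A.P. Molchanov, Ye.S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, Systems Control Lett. 13 (1989), 59–64.

[16] A. Paz, Introduction to Probabilistic Automata, Academic Press, New York, 1971.

[17] F.A. Potra, Weighted complementarity problems – a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012), 1634–1654.

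[18] F.A. Potra, Sufficient weighted complementarity problems, Comput. Optim. Appl. 64 (2016), 467–488.

[19] S.M. Rump, Conservatism of the circle criterion – solution of a problem posed by A. Megretski, IEEE Trans. Automat. Control 46 (2001), 1605–1608.

[20] H. Väliaho, Determining the handicap of a sufficient matrix, Linear Algebra Appl. 253 (1997), 279–298.
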